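\documentclass[11pt]{article}
\usepackage{fullpage,times,booktabs,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Pol}{\mathbf{Pol}}
\newcommand{\Ber}{\mathbf{Ber}}
\newcommand{\ov}{\mathrm{ov}}

\title{Optimal Regret for Every Privacy Curve in Distributed Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed bandits in which the server sees only secure aggregates of its users' messages. Chowdhury and Zhou showed that privacy then adds $O(K\log T/\epsilon)$ to the regret under pure differential privacy (DP), as with a trusted server, and $O(K\sqrt{\log T}/\epsilon)$ under R\'enyi DP. We determine the optimal regret, up to constant factors, for every \emph{privacy curve}, that is, for any family of simultaneous $(\epsilon,\delta)$ requirements with $\delta\le(e^\epsilon-1)/e$. In expectation, secure aggregation always matches a trusted server. With high probability it need not: we identify an extra term that every dropout-tolerant distributed algorithm pays, whatever its adaptivity and communication. For R\'enyi DP up to order $\alpha$, the expected cost of privacy is $\Theta\big(\frac K\epsilon+K\alpha\log(1+\frac{\sqrt{\log T}}{\alpha\epsilon})\big)$. At confidence $1-1/T$ a trusted server pays the same, while the distributed model pays a further $\Theta(\sqrt{K\log T}/\epsilon)$. One algorithm, using discrete and almost one-sided noise, attains both distributed rates.
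\end{abstract}

\section{Introduction}
A multi-armed bandit (MAB) algorithm learns from the feedback of its users, and its later decisions can disclose that feedback. Differential privacy limits the disclosure, at a cost in regret that depends on whom the users trust. In the \emph{central model} the server holds the raw rewards, and pure DP costs an additive $\Theta(K\log T/\epsilon)$~\cite{SS18,SS19}. In the \emph{local model} users trust nobody, and the regret is multiplied by $1/\epsilon^2$~\cite{RZLS20}.

In the \emph{distributed model}, a batch of users communicates through secure aggregation (SecAgg)~\cite{Bon17} or a shuffler~\cite{TKMS21}. Chowdhury and Zhou~\cite{CZ22} proved that this model attains the central rate under pure DP. They also obtained the smaller cost $O(K\sqrt{\log T}/\epsilon)$ under R\'enyi DP (RDP). Their bounds hold both in expectation and with high probability. Three points remain unsettled there. (i) The RDP bound has no matching lower bound, and it does not improve when only low R\'enyi orders are required. (ii) Each privacy notion is handled with its own noise, and no rule gives the best cost of a given notion. (iii) It is unclear whether the agreement of the two models extends to other notions. We therefore ask:
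\begin{center}
\emph{Given any privacy requirement, what is the optimal distributed regret,\\ and when does it exceed the central one?}
\end{center}

\begin{table}[t]
\centering\small
\caption{Cost of privacy, up to constants, added to the non-private regret $\sum_{a:\Delta_a>0}L/\Delta_a$. Here $L=\log T$, ``w.h.p.'' means with probability $1-1/T$, and $\lambda=\min\{L,\log\frac{e^\epsilon-1}{\delta}\}\ge1$. The functions $\Psi,\sigma$ are defined in~\eqref{eq:psi}. The last two columns have matching upper and lower bounds. The first row was known.}
\label{tab}
\begin{tabular}{llll}
\toprule
Requirement & Upper bound & Both models in expectation, & Extra term,\\
 & of~\cite{CZ22} & and central w.h.p. & distributed w.h.p.\\
\midrule
$(\epsilon,0)$-DP & $KL/\epsilon$ & $KL/\epsilon$ & none\\[3pt]
$(\epsilon,\delta)$-DP & $K\sqrt{L\log(1/\delta)}/\epsilon$ & $K\lambda/\epsilon$ & $\sqrt{KL\lambda}/\epsilon$\\[3pt]
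RDP up to order $\alpha$ & $K\sqrt L/\epsilon$ & $K/\epsilon+K\alpha\log\big(1+\frac{\sqrt L}{\alpha\epsilon}\big)$ & $\sqrt{KL}/\epsilon$\\[3pt]
Any privacy curve & -- & $K\Psi(L)$ & $\sqrt{KL}\,\sigma(L)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Our contributions.} Table~\ref{tab} gives the answer.

\textbf{1.} For every privacy curve we construct a SecAgg algorithm whose expected regret matches the central lower bound (Theorems~\ref{thm:upper} and~\ref{thm:central}). It uses logarithmically many bits per user and stays private when half of each batch drops out.

\textbf{2.} We determine the optimal high-probability regret in both models and show that they differ (Proposition~\ref{prop:curator} and Theorem~\ref{thm:dist}). The distributed lower bound covers SecAgg and multi-message shuffling, with arbitrary encodings and any number of adaptively chosen batches. To our knowledge, no regret separation between the two models was known for stochastic $K$-armed bandits.

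\textbf{3.} For RDP, we show that the cost $K\sqrt{\log T}/\epsilon$ of~\cite{CZ22} is optimal precisely when orders $\alpha=\Omega(\sqrt{\log T}/\epsilon)$ are required, and we give the optimal cost for all smaller $\alpha\ge2$ (Corollary~\ref{cor:rdp}). This also improves their bound for returning users.

\textbf{Related work.} The closest work is~\cite{CZ22}. Appendix~\ref{app:related} discusses other results and the ideas we borrow.

\section{Preliminaries}
\textbf{Learning Model and Regret.} There are $K\ge2$ arms and $T\ge\max\{K,e^{12}\}$ users. The $i$-th user given arm $a$ receives a reward $x_{a,i}\in[0,1]$. Rewards are independent, and those of arm $a$ are identically distributed with mean $\mu_a$. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$, and let $N_a(T)$ count the pulls of $a$. The regret is the random variable $\Reg(T)=\sum_a\Delta_aN_a(T)$. We write failure probabilities as $e^{-L}$, with $L\ge\log T$.

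\textbf{Privacy Curves.} Two datasets are neighbors if they differ in one reward.

\begin{definition}[$h$-DP]
A privacy curve is a nondecreasing function $h:[1,\infty)\to(0,\infty]$. A mechanism is $h$-DP if its output laws $P,Q$ on any two neighbors satisfy, for all events $E$ and all levels $\ell\ge1$,
\begin{equation}\label{eq:dp}
P(E)+e^{-\ell}\le e^{h(\ell)}\big(Q(E)+e^{-\ell}\big).
\end{equation}
\end{definition}

At a single level, \eqref{eq:dp} is $(\epsilon,\delta)$-DP with $\epsilon=h(\ell)$ and $\delta=(e^\epsilon-1)e^{-\ell}$. Hence a family of requirements $(\epsilon_i,\delta_i)$ with $\ell_i:=\log\frac{e^{\epsilon_i}-1}{\delta_i}\ge1$ is equivalent to the curve $h(\ell)=\inf\{\epsilon_i:\ell_i\ge\ell\}$. Pure DP is a constant curve. Inequality~\eqref{eq:dp} is preserved by post-processing and by mixtures. Put $h(\ell)=h(1)$ for $0\le\ell<1$, and define
\begin{equation}\label{eq:psi}
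\Psi(L)=\int_0^L\frac{d\ell}{h(\ell)},\qquad\qquad \sigma(L)=\sup_{1\le\ell\le L}\frac{\sqrt\ell}{h(\ell)}.
\end{equation}
The function $\Psi$ is concave, and $\ell/h(\ell)\le\Psi(\ell)$.

\begin{definition}[RDP up to order $\alpha$~\cite{Mir17,BDRS18}]
Let $\epsilon\in(0,1]$ and $\alpha\in[2,\infty]$. A mechanism is $\epsilon$-RDP up to order $\alpha$ if, for all neighbors and all finite $\beta\in(1,\alpha]$, we have $\frac1{\beta-1}\log\E_Q[(dP/dQ)^\beta]\le\beta\epsilon^2/2$.
\end{definition}

\textbf{Central and Distributed Models.} An algorithm is $h$-DP in the \emph{central model} if its action sequence is an $h$-DP function of the array $(x_{a,i})$.

A \emph{distributed algorithm} proceeds in batches. Using earlier outputs and its own coins, the server chooses an arm, a batch size $n$, a countable commutative monoid $(G,+)$ and a randomizer $\cR:[0,1]\to G$. Then $n$ new users pull the arm and apply $\cR$ independently, and the server sees the sum of their messages. A batch cut short by the horizon gives no output. SecAgg is the case $G=\mathbb Z_m$. Shuffling is the case of multisets under union.

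\begin{definition}[Robust distributed DP]\label{def:robust}
Let $\gamma\in(0,1/2]$. A batch is $\gamma$-robustly $h$-DP if the sum of $n-\lfloor\gamma n\rfloor$ of its messages is $h$-DP. An algorithm is $\gamma$-robustly $h$-DP if every batch that it can request is.
\end{definition}

This is the usual tolerance of users who drop out or collude~\cite{BCJM21}, and we define it for RDP in the same way. The SecAgg protocols of~\cite{CZ22} with P\'olya or Skellam noise satisfy it once each user's noise variance is doubled. Regret is measured when all users take part.

Definition~\ref{def:robust} implies central $h$-DP. Indeed, the full sum of a batch is a post-processing of a partial sum containing the changed reward. That reward enters at most one batch, so we may condition on the preceding history and average~\eqref{eq:dp}.

\section{A Generic Algorithm for Every Privacy Curve}
\subsection{Batch-Based Optimistic Algorithm}
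The elimination scheme of~\cite{CZ22} needs two-sided confidence intervals. Algorithm~\ref{alg} needs only upper confidence bounds. Like the central algorithms of~\cite{HHM21,AB22}, it doubles the batch size of each arm and discards old data. It runs two summation protocols and keeps the smaller answer. One protocol will control the mean of the regret, and the other its tail.

\begin{algorithm}[h]
\caption{Batch-Based Optimism with Two Protocols}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $K$, $T$, $L$, summation protocols $\cP,\cP'$
\STATE \textbf{Initialize:} index $U_a=\infty$ and epoch $b_a=0$ for all arms $a$
\WHILE{fewer than $T$ pulls have been made}
\STATE Choose $a\in\arg\max_{a'}U_{a'}$ and set $n=2^{b_a}$
\STATE Give arm $a$ to two batches of $n$ new users, stopping if pull $T$ is reached
\STATE Run $\cP$ on the first batch and $\cP'$ on the second, obtaining $z$ and $z'$
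\STATE Set $U_a=\min\{z,z'\}/n+\sqrt{3L/n}$ and increase $b_a$ by one
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Distributed Protocol via a Ladder of P\'olya Noises}\label{sec:protocol}
The P\'olya (negative binomial) law $\Pol(\rho,s)$, with shape $\rho$ and scale $s$, has mass function
\[
\pi_\rho(k)=\frac{\Gamma(k+\rho)}{k!\,\Gamma(\rho)}\,\frac{s^k}{(1+s)^{k+\rho}},\qquad k=0,1,\dots
\]
Its mean is $\rho s$ and its variance is $\rho s(1+s)$. At a fixed scale, shapes add under convolution.

Let $s(\ell)=\max\{1,1/h(\ell)\}$. For a \emph{base} $u\in[1,L]$, put $J=\lceil\log_2(L/u)\rceil$, $u_j=2^ju$, and
\[
s_0=\max\{1,\sigma(u)/\sqrt u\},\qquad s_j=s(u_{j-1})\ \ (1\le j\le J),\qquad s_*=s(L).
\]
Then $s_0\ge s_1\ge\dots\ge s_J\ge s_*\ge1$. Set
\[
M_u=4s_*+2308\sum\nolimits_{j=0}^Ju_js_j,\qquad \tau=\lceil24Ls_*\rceil,\qquad m=n+\tau+\lceil M_u+20Ls_0\rceil.
\]
In protocol $\cP_u$, a user with reward $x$ sends the following sum of independent variables:
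\[
\Ber(x)+\sum\nolimits_{j=0}^J\Pol(1154u_j/n,\,s_j)+\Pol(2/n,\,s_*)-\Pol(2/n,\,s_*)\pmod m.
\]
SecAgg returns the modular sum $\hat y$, and the analyzer outputs $z=(\hat y+\tau)\bmod m\in\{0,\dots,m-1\}$. We call the $j$-th term of the middle sum \emph{rung} $j$. Only the last term can be negative, and it has the smallest scale. No constants have been optimized.

\section{Achieving Any Privacy Curve in the Distributed Model}\label{sec:upper}
The results of this section are proved in Appendix~\ref{app:upper}. Their constants are absolute, and in particular do not depend on $h$.

\begin{theorem}[Any curve via SecAgg]\label{thm:upper}
Let $h$ be a privacy curve. Algorithm~\ref{alg} with protocols $\cP_1$ and $\cP_{\max\{1,L/K\}}$ is $\frac12$-robustly $h$-DP. It satisfies
\[
\E[\Reg(T)]=O\Big(\sum\nolimits_{a:\Delta_a>0}\frac L{\Delta_a}+K\Psi(L)\Big),
\]
and, with probability at least $1-e^{-L}$,
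\[
\Reg(T)=O\Big(\sum\nolimits_{a:\Delta_a>0}\frac L{\Delta_a}+K\Psi(L)+\sqrt{KL}\,\sigma(L)\Big).
\]
\end{theorem}

\textbf{Communication bits.} All scales are at most $s(1)$. Hence $m=n+O(Ls(1))$, and each user passes $O(\log(n+L+L/h(1)))$ bits to SecAgg.

A trusted server can avoid the last term of Theorem~\ref{thm:upper}.

\begin{proposition}[Central model]\label{prop:curator}
For every curve $h$, some central $h$-DP algorithm has regret $O\big(\sum_{a:\Delta_a>0}L/\Delta_a+K\Psi(L)\big)$ with probability at least $1-e^{-L}$.
\end{proposition}

\section{Matching Lower Bounds}\label{sec:lower}
Fix $\Delta\in(0,1/4]$. In the Bernoulli instance $I_1$, arm $1$ has mean $1/2$ and every other arm has mean $1/2-\Delta$. For $a\ge2$, instance $I_a$ is obtained by raising the mean of arm $a$ to $1/2+\Delta$. All nonzero gaps lie in $[\Delta,2\Delta]$. An algorithm is \emph{$(R,L)$-reliable} if $\PP[\Reg(T)>R]\le e^{-L}$ on each of $I_1,\dots,I_K$. Proofs are in Appendix~\ref{app:lower}.

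\begin{theorem}[Lower bound in both models]\label{thm:central}
There is an absolute constant $c>0$ such that every central $h$-DP algorithm satisfies the following.
\begin{enumerate}
\item[(a)] If its expected regret is at most $R$ on each $I_a$, then $R\ge c\min\{\Delta\sqrt T,\ K\log T/\Delta+K\Psi(\log T)\}$.
\item[(b)] If it is $(R,L)$-reliable, then $R\ge c\min\{\Delta T,\ KL/\Delta+K\Psi(L)\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound in the distributed model]\label{thm:dist}
For each $\gamma\in(0,1/2]$ there is $c_\gamma>0$ such that every $(R,L)$-reliable, $\gamma$-robustly $h$-DP algorithm has
\[
R\ge c_\gamma\min\Big\{\Delta T,\ \frac{KL}\Delta+K\Psi(L)+\sqrt{KL}\,\sigma(L)\Big\}.
\]
\end{theorem}

Thus every bound of Section~\ref{sec:upper} is tight on this family, provided the horizon is long enough that the second entry attains the minimum. For expected regret we take $L=\log T$. All our claims of optimality are meant in this sense.

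\textbf{When the two models agree.} The two high-probability privacy terms have the same order for all $K$ if and only if $\sqrt L\,\sigma(L)=O(\Psi(L))$. This holds whenever $h(\ell)/\sqrt\ell$ is nonincreasing, since then $\sqrt L\,\sigma(L)=L/h(L)$. Pure DP and RDP of all orders, the requirements for which~\cite{CZ22} designed their noises, correspond to curves of this kind.

\begin{remark}[Scope of Theorem~\ref{thm:dist}]
As in~\cite{CZ22}, the users of a batch share one arm and one randomizer. Privacy is required of each batch after any history, so users need not believe the server's account of earlier batches. Some restriction on trust is needed, since a single user trusted to add all the noise could act as the server of Proposition~\ref{prop:curator}. We do not assume additive noise, bounded communication or a particular analyzer.
\end{remark}

\section{Optimal Regret under RDP}\label{sec:rdp}
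RDP lies between two curves whose values of $\Psi$ and $\sigma$ agree up to constants (Appendix~\ref{app:rdp}).

\begin{corollary}[RDP]\label{cor:rdp}
Theorems~\ref{thm:upper}--\ref{thm:dist} and Proposition~\ref{prop:curator} hold for $\epsilon$-RDP up to order $\alpha$, with $\Psi(L)$ and $\sigma(L)$ replaced, respectively, by
\[
\frac1\epsilon+\alpha\log\Big(1+\frac{\sqrt L}{\alpha\epsilon}\Big)\qquad\text{and}\qquad\frac1\epsilon .
\]
For $\alpha=\infty$, the logarithmic term is read as its limit $\sqrt L/\epsilon$.
\end{corollary}

\textbf{Order--Regret Trade-off.} For $\alpha\ge\sqrt{\log T}/\epsilon$, the expected cost is $\Theta(K\sqrt{\log T}/\epsilon)$, so the bound of~\cite{CZ22} is optimal. For $\alpha=2/\epsilon$ it falls to $\Theta(K\log\log T/\epsilon)$. For constant $\alpha$, the expected regret is $O(\sum_{a:\Delta_a>0}\log T/\Delta_a+K/\epsilon)$.

\textbf{A Separation.} Take $K=2$, $\alpha=2$, $\Delta=1/4$ and $\epsilon=1/\log T$. The optimal expected regret is $\Theta(\log T)$ in both models. At confidence $1-1/T$, the optimal regret is $\Theta(\log T)$ in the central model and $\Theta(\log^{3/2}T)$ in the distributed model.

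\textbf{Returning Users.} Suppose each user may join $B$ batches and requires $(\epsilon,\delta)$-DP overall, with $\epsilon\le1$ and $\delta\le1/e$. Rewards remain independent. The accounting in~\cite{CZ22} gives the cost $O(K\sqrt{B\log(1/\delta)\log T}/\epsilon)$. By RDP composition and conversion~\cite{Mir17}, it suffices that each batch be $\sqrt{\epsilon/(B\alpha)}$-RDP up to order $\alpha=1+2\log(1/\delta)/\epsilon$. The total divergence of order $\alpha$ is then at most $\epsilon/2$, and conversion adds $\log(1/\delta)/(\alpha-1)=\epsilon/2$. Corollary~\ref{cor:rdp} and the inequality $\log(1+xy)\le x+\log(1+y)$ give the expected cost
\[
O\Big(\frac K\epsilon\Big(\sqrt{B\log(1/\delta)}+\log(1/\delta)\log\log T\Big)\Big).
\]

\section{Key Techniques: Overview}
\textbf{Regret.} Underestimating the best arm can cost linear regret, while overestimating another arm costs one more epoch. The following lemma exploits this asymmetry. Let $X$ be the sum of the rounded rewards $\Ber(x)$ in a batch. For $M\ge S>0$, call a protocol \emph{$(M,S)$-optimistic} if, for every batch size, there is a function $Z\ge0$ of its noise with
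\[
\E e^{Z/S}\le e^{M/S}\qquad\text{and}\qquad\PP[X\le z\le X+Z]\ge1-2e^{-5L}.
\]

\begin{lemma}[Generic regret]\label{lem:generic}
Suppose both protocols in Algorithm~\ref{alg} are optimistic, and let $(M,S)$ be the parameters of either one. Let $H=\sum_{a:\Delta_a>0}(L/\Delta_a+M)$. Then $\E[\Reg(T)]=O(H)$, and $\Reg(T)=O(H+SL)$ with probability at least $1-e^{-L}$.
\end{lemma}

\textbf{Privacy.} Rung $j\ge1$ alone enforces~\eqref{eq:dp} for $\ell\in[u_{j-1},u_j]$, and the means of these rungs sum to $O(L+\Psi(L))$. Rung $0$ handles all levels below $u$. Its mean is about $\sqrt u\,\sigma(u)$, which is paid for every arm. Its tail scale is about $\sigma(u)/\sqrt u$, which is paid $L$ times in total. The choice $u=L/K$ balances the two.

\textbf{Lower bound.} Define the \emph{overlap} of two laws by
\[
\ov(P,Q)=\sum\nolimits_y\min\{P(y),Q(y)\}=\min\nolimits_E\,[P(E)+Q(E^c)].
\]
It is jointly concave. Privacy at level $\ell$ bounds the overlap only while at most about $\ell/h(\ell)$ rewards change. Beyond that distance, the output laws of a trusted server can be disjoint. For a robust batch the bound extends to all distances.

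\begin{lemma}[Overlap of a batch]\label{lem:overlap}
Consider a $\gamma$-robustly $h$-DP batch of size $n$, and let $P_\mu$ be its output law on i.i.d.\ $\Ber(\mu)$ rewards. Let $\ell\ge1$ satisfy $h(\ell)\le1$, let $\frac14\le\mu<\mu'\le\frac34$, and put $t=h(\ell)\,n(\mu'-\mu)$. Then
\[
\ov(P_\mu,P_{\mu'})\ge\exp\big(-C_\gamma(t+t^2/\ell)\big),
\]
where $C_\gamma\ge1$ depends only on $\gamma$.
\end{lemma}

The exponent is superadditive in $n$, so splitting users into adaptive batches does not help. Theorem~\ref{thm:dist} follows by making the early batches of all arms uninformative at once.

\section{Conclusion}
Two functionals of the privacy curve determine the optimal regret: $\Psi$ is paid in both trust models, and $\sigma$ is paid only in the tail of the distributed regret. We do not know whether Theorem~\ref{thm:dist} extends to batches whose users run different randomizers, nor the sharp dependence on $\gamma$ as $\gamma\to0$.

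\begin{thebibliography}{BCJM21}\small
\bibitem[AB22]{AB22} A. Azize and D. Basu. When privacy meets partial information: A refined analysis of differentially private bandits. NeurIPS, 2022.
\bibitem[AB24]{AB24} A. Azize and D. Basu. Concentrated differential privacy for bandits. SaTML, 2024.
\bibitem[AV23]{AV23} J. Awan and S. Vadhan. Canonical noise distributions and private hypothesis tests. Ann.\ Statist., 2023.
\bibitem[AW+25]{AW25} A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, and D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613.
\bibitem[BCJM21]{BCJM21} V. Balcer, A. Cheu, M. Joseph, and J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA, 2021.
\bibitem[BDRS18]{BDRS18} M. Bun, C. Dwork, G. Rothblum, and T. Steinke. Composable and versatile privacy via truncated CDP. STOC, 2018.
\bibitem[BI+17]{Bon17} K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.
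\bibitem[CU21]{CU21} A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC, 2021.
\bibitem[CZ22]{CZ22} S. R. Chowdhury and X. Zhou. Distributed differential privacy in multi-armed bandits. arXiv:2206.05772.
\bibitem[DK22]{DK22} Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. COLT, 2022.
\bibitem[GKMP20]{GKMP20} B. Ghazi, R. Kumar, P. Manurangsi, and R. Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. ICML, 2020.
\bibitem[HHM21]{HHM21} B. Hu, Z. Huang, and N. Mehta. Optimal algorithms for private online learning in a stochastic environment. Preprint, 2021.
\bibitem[LL86]{LL86} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J.\ Math., 1986.
\bibitem[Luu26]{Luu26} C. Q. Luu. The price of joint differential privacy in bandits. arXiv:2612.44592.
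\bibitem[Mir17]{Mir17} I. Mironov. R\'enyi differential privacy. CSF, 2017.
\bibitem[RZLS20]{RZLS20} W. Ren, X. Zhou, J. Liu, and N. Shroff. Multi-armed bandits with local differential privacy. arXiv:2007.03121.
\bibitem[SS18]{SS18} R. Shariff and O. Sheffet. Differentially private contextual linear bandits. NeurIPS, 2018.
\bibitem[SS19]{SS19} T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. ICML, 2019.
\bibitem[TKMS21]{TKMS21} J. Tenenbaum, H. Kaplan, Y. Mansour, and U. Stemmer. Differentially private multi-armed bandits in the shuffle model. NeurIPS, 2021.
\bibitem[WZ24]{WZ24} S. Wang and J. Zhu. Optimal learning policies for differential privacy in multi-armed bandits. JMLR, 2024.
\end{thebibliography}

\appendix
\section{Other Related Work}\label{app:related}
\textbf{Private Bandits.} In the central model, sharp asymptotic constants are known under pure DP for Bernoulli rewards~\cite{AW25}. Wang and Zhu~\cite{WZ24} study expected regret under $(\epsilon,\delta)$-DP, and the central expected rate in the second row of Table~\ref{tab} should be credited to them. Azize and Basu~\cite{AB24} treat RDP of all orders, with upper and lower bounds that agree up to logarithmic factors. The proof of Theorem~\ref{thm:central} is a version, for general curves, of the group-privacy argument of~\cite{SS18}. Different rates arise when a user's arm is hidden from the observer~\cite{Luu26}. Here the server assigns the arms.

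\textbf{Noise Distributions.} Nonnegative P\'olya noise was used for distributed $(\epsilon,\delta)$-DP counting in~\cite{GKMP20}. The difference of two P\'olya variables and the modular template are as in~\cite{CZ22}. Central noise fitted to a privacy requirement appears in~\cite{BDRS18,DK22,AV23}, and Proposition~\ref{prop:curator} follows that idea. Our bound for returning users is a one-sided, distributed counterpart of the gain from bounded noise in~\cite{DK22}.

\textbf{Robust Protocols.} Lower bounds for robust shuffling were obtained through pan-privacy in~\cite{BCJM21,CU21}, for tasks with a large domain or dimension. Our separation already holds for two arms. The double smoothing in Lemma~\ref{lem:smooth} is modeled on the double envelope of Lasry and Lions~\cite{LL86}.

\section{A General Regret Bound for Algorithm~\ref{alg}}
\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Assume some arm is suboptimal, since otherwise the regret is zero. Draw in advance the rewards and noise for every arm, every epoch $b\le\log_2T$ and both protocols. This makes at most $T^2$ batches. Let $\mathcal E$ be the event that all of them satisfy $X\le z\le X+Z$ and $|X/n-\mu_a|\le\sqrt{3L/n}$. By Hoeffding's inequality, $\PP[\mathcal E^c]\le3T^2e^{-5L}\le e^{-L}/2$.

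On $\mathcal E$, the index of a best arm is always at least $\mu^*$. Let $Z_{a,b}$ be the variable $Z$ of the chosen protocol in epoch $b$ of a suboptimal arm $a$. If this arm begins epoch $b+1$, then
\[
2^b\Delta_a\le2\sqrt{3L2^b}+Z_{a,b}\le\tfrac12\,2^b\Delta_a+6L/\Delta_a+Z_{a,b},
\]
so $2^b\Delta_a\le\max\{24L/\Delta_a,\,4Z_{a,b}\}$. Let $W_a$ be the largest value of $2^b\Delta_a/4$ over the epochs $b$ with $2^b\Delta_a/4\le Z_{a,b}$, or $0$ if there are none. Epochs $0,\dots,b+1$ use fewer than $8\cdot2^b$ pulls. Hence, on $\mathcal E$,
\begin{equation}\label{eq:regW}
\Reg(T)\le\sum\nolimits_{a:\Delta_a>0}\big(2+192L/\Delta_a+32W_a\big).
\end{equation}
For $w\ge M\ge S$, Markov's inequality and $2^i\ge1+i$ give
\[
\PP[W_a\ge w]\le\sum\nolimits_{i\ge0}e^{(M-2^iw)/S}\le2e^{-(w-M)/S}.
\]
The $W_a$ are independent, so they are dominated by $2M+S\xi_a$ with independent standard exponentials $\xi_a$. Thus $\E W_a\le3M$. Since $T\,\PP[\mathcal E^c]\le1$, the bound in expectation follows.

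Let $K'$ be the number of suboptimal arms. As $\E e^{\xi_a/2}=2$, we have $\sum_a\xi_a\le2L+2(K'+1)\log2$ except with probability $e^{-L}/2$. Substituting in~\eqref{eq:regW} gives the second bound.
\end{proof}

\section{Appendix for the Upper Bounds in Section~\ref{sec:upper}}\label{app:upper}
\subsection{A Single Rung}
Let $Y\sim\Pol(\rho,s)$ with $s\ge1$, and let $|\theta|\le1/(4s)$. The number $x=s(e^\theta-1)$ satisfies $|x|\le1/2$, $x\le s\theta+s\theta^2$ and $x^2\le2s^2\theta^2$. Therefore
\begin{equation}\label{eq:mgf}
\log\E e^{\theta Y}=-\rho\log(1-x)\le\rho(x+x^2)\le\rho s\theta+3\rho s^2\theta^2 .
\end{equation}
For $\theta\ge0$, the right side is at most $2\theta\,\E Y$.

\begin{lemma}\label{lem:rung}
Let $u,s\ge1$ and $1\le\ell\le u$. Adding $\Pol(577u,s)$ to an integer of sensitivity one satisfies~\eqref{eq:dp} at level $\ell$, with $\sqrt{\ell/u}/s$ in place of $h(\ell)$.
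\end{lemma}
\begin{proof}
Let $\rho=576u$. By post-processing, it suffices to treat the shape $\rho+1$. Let $Q$ be the law $\pi_{\rho+1}$ and $P$ its shift by one. Let $Y\sim\Pol(\rho,s)$, with variance $v=\rho s(1+s)$. The mass function gives, for $k\ge0$,
\begin{equation}\label{eq:diff}
P(k)-Q(k)=Q(k)\,\frac{k-\rho s}{s(k+\rho)}=\pi_\rho(k)\,\frac{k-\rho s}{v}.
\end{equation}
Put $\eta=6\sqrt{\ell/\rho}\le1/4$ and $\zeta=2\eta/s\le1/2$. If $|k-\rho s|\le\eta\rho s$, the first expression in~\eqref{eq:diff} gives $|P(k)-Q(k)|\le\zeta Q(k)$.

By~\eqref{eq:mgf} with $\theta=\pm\eta/(6s)$, we have $\PP[|Y-\rho s|>\eta\rho s]\le2e^{-\rho\eta^2/12}=2e^{-3\ell}\le e^{-2\ell}$. By the second expression in~\eqref{eq:diff} and Cauchy--Schwarz, the sum of $|P(k)-Q(k)|$ over the remaining $k$ is at most $e^{-\ell}/\sqrt v\le\zeta e^{-\ell}$.

Hence $|P(E)-Q(E)|\le\zeta(Q(E)+e^{-\ell})$ for every $E$. This yields~\eqref{eq:dp} in both directions, with exponent $2\zeta=\sqrt{\ell/u}/s$.
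\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\underline{Privacy}: Consider at least $n/2$ users running $\cP_u$. Couple their rounded rewards on two neighbors so that the sums differ by at most one, and condition on them. The total noise contains, as independent summands, $\Pol(577u_j,s_j)$ for each $j$ and a difference of two $\Pol(1,s_*)$ variables. For each level we use one summand, and treat the others and the modular reduction as post-processing.
\begin{itemize}
\item For $\ell\le u$, Lemma~\ref{lem:rung} for rung $0$ gives the exponent $\sqrt{\ell/u}/s_0\le h(\ell)$, by the definition of $\sigma(u)$.
\item For $u_{j-1}\le\ell\le u_j$, rung $j$ gives an exponent of at most $1/s_j\le h(u_{j-1})\le h(\ell)$.
\item For $\ell\ge L$, use the difference. It has mass proportional to $(1+1/s_*)^{-|k|}$, so it gives pure DP with parameter at most $1/s_*\le h(L)\le h(\ell)$.
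\end{itemize}
Since $u_J\ge L$, all levels are covered.

\underline{Regret}: Write the noise of a full batch as $Z^+-Z^-$, where $Z^-\sim\Pol(2,s_*)$. Then $M_u=2\E Z^+$. By~\eqref{eq:mgf}, $\E e^{Z^-/(4s_*)}\le e$ and $\E e^{Z^+/(4s_0)}\le e^{M_u/(4s_0)}$. So each of the events $Z^->\tau$ and $Z^+\ge M_u+20Ls_0$ has probability at most $e^{-5L}$. Outside them, the integer $X+Z^+-Z^-+\tau$ lies in $[X,m)$ and hence equals $z$. Thus $\cP_u$ is $(M_u+\tau,\,4s_0)$-optimistic, with $Z=Z^++\tau$.

For $1\le j\le J$ we have $u_{j-1}\le L$ and $u_j/h(u_{j-1})\le4\int_{u_{j-1}/2}^{u_{j-1}}d\ell/h(\ell)$. Also $\sum_{j\ge1}u_j\le4L$. It follows that
\[
\sum\nolimits_{j=0}^Ju_js_j\le5L+4\Psi(L)+\sqrt u\,\sigma(u).
\]
Since $Ls_*\le L+\Psi(L)$, the parameters of $\cP_u$ satisfy
\[
M=O\big(L+\Psi(L)+\sqrt u\,\sigma(u)\big),\qquad S=O\big(1+\sigma(u)/\sqrt u\big).
\]
Apply Lemma~\ref{lem:generic} with $u=1$, noting that $\sigma(1)\le\Psi(L)$ and $L\le L/\Delta_a$. This gives the bound in expectation, and also the high-probability bound when $L\le K$. When $L>K$, apply it with $u=L/K$. Then $K\sqrt u\,\sigma(u)=L\sigma(u)/\sqrt u\le\sqrt{KL}\,\sigma(L)$.
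\end{proof}

\subsection{Proof of Proposition~\ref{prop:curator}}
\begin{proof}
Let $g(v)=2\int_0^vs(\ell)\,d\ell$, and let $\Phi$ be its inverse. Let $\eta$ have density $f(y)=e^{-\Phi(|y|)}/(2A)$, where $A=2\int_0^\infty e^{-v}s(v)\,dv\ge s(1)$. The server runs Algorithm~\ref{alg}, using $z=X+\eta+g(5L)$ with fresh noise in every batch.

\underline{Privacy}: Fix $\ell\ge1$. Almost everywhere on $|y|\le g(\ell)$ we have $|f'|\le f/s(\ell)$. The integral of $|f'|$ outside this interval is $2f(g(\ell))=e^{-\ell}/A\le e^{-\ell}/s(\ell)$. Hence $F(y)=\PP[y+\eta\in E]$ satisfies $|F'|\le(F+e^{-\ell})/s(\ell)$. So $\log(F+e^{-\ell})$ is $h(\ell)$-Lipschitz, and each batch is $h$-DP. Each reward is used once.

\underline{Regret}: The variable $\Phi(|\eta|)$ has density proportional to $e^{-v}s(v)$, with $s$ nonincreasing. It is therefore dominated by a standard exponential, and $\PP[|\eta|>g(5L)]\le e^{-5L}$. The protocol is thus $(2g(5L),1)$-optimistic. Since $g(5L)\le5g(L)\le10(L+\Psi(L))$, Lemma~\ref{lem:generic} completes the proof.
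\end{proof}

\section{Appendix for the Lower Bounds in Section~\ref{sec:lower}}\label{app:lower}
Write $\PP_a$ for probability on instance $I_a$, and put
\[
n_0=\Big\lfloor\frac{2R}{(K-1)\Delta}\Big\rfloor,\qquad E_a=\{N_a(T)\le n_0\}\ \ (a\ge2),\qquad E_1=\bigcap\nolimits_{a\ge2}E_a^c .
\]
Then $Kn_0\Delta\le4R$. We may assume $R\le\Delta T/4$, so that $n_0\le T/2$. For $a\ge2$, the event $E_a$ forces regret at least $\Delta T/2$ on $I_a$. The event $E_1$ forces regret above $R$ on $I_1$. Hence an $(R,L)$-reliable algorithm has
\begin{equation}\label{eq:reliable}
\PP_a[E_a]\le e^{-L}\qquad(a=1,\dots,K).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:central}}
\begin{proof}
We first find an arm $a\ge2$ with $\PP_1[E_a]\ge1/4$ and $\PP_a[E_a]\le e^{-L'}$, where $L'=\frac12\log T$ in (a) and $L'=L$ in (b). In both cases $L'\ge6$.

In (a), assume $R\le\Delta\sqrt T/4$ and choose the arm $a\ge2$ with the fewest expected pulls on $I_1$. Markov's inequality gives $\PP_1[E_a]\ge1/2$ and $\PP_a[E_a]\le2R/(\Delta T)\le T^{-1/2}$. In (b), whenever the regret on $I_1$ is at most $R$, at least half of $E_2,\dots,E_K$ occur. So one of them has $\PP_1$-probability at least $1/4$, and~\eqref{eq:reliable} applies.

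Let $F(\mu)$ be the probability of $E_a$ when arm $a$ has mean $\mu\in[\frac12-\Delta,\frac12+\Delta]$ and the other arms are as in $I_1$. Among the rewards of arm $a$, only the first $n_0$ affect $E_a$. The Bernoulli laws at the two endpoints have relative entropy at most $22\Delta^2$. By data processing,
\begin{equation}\label{eq:kl}
22n_0\Delta^2\ge L'/4-\log2\ge L'/8 .
\end{equation}

Next, $F'=\sum_{i\le n_0}(F_{i,1}-F_{i,0})$, where $F_{i,b}$ is the probability of $E_a$ given $x_{a,i}=b$. By~\eqref{eq:dp}, each difference is at most $(e^{h(\ell)}-1)(F+e^{-\ell})$ in absolute value. It is also at most $4F$, because $\mu\in[\frac14,\frac34]$. Using the first bound if $h(\ell)\le1$ and the second otherwise, we get
\[
|F'|\le4n_0\,h(\ell)\max\{F,e^{-\ell}\}\qquad\text{for all }\ell\ge1 .
\]
As $F$ falls by at least $1/8$ across the interval, the choice $\ell=1$ gives $1/h(1)\le64n_0\Delta$. Now let $v=\log(1/F)$, which is finite throughout the interval. The choice $\ell=\max\{1,v\}$ gives $|v'|\le4n_0h(v)$, so $\Psi(v(\mu))$ is $4n_0$-Lipschitz in $\mu$. Therefore
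\begin{equation}\label{eq:psilb}
\Psi(L')\le\Psi(\log4)+8n_0\Delta\le2/h(1)+8n_0\Delta\le136\,n_0\Delta .
\end{equation}
Combine~\eqref{eq:kl} and~\eqref{eq:psilb} with $Kn_0\Delta\le4R$. In (a), also use $\Psi(2L')\le2\Psi(L')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dist}}
\begin{proof}
By~\eqref{eq:kl} and~\eqref{eq:psilb}, $KL/\Delta+K\Psi(L)=O(R)$. Fix $\ell\in[1,L]$ and let $\epsilon=h(\ell)$. It remains to show that $\sqrt{KL\ell}/\epsilon=O_\gamma(R)$. If $\epsilon>1$, the left side is at most $KL$. If $L\le4C_\gamma K\ell$, it is at most $2\sqrt{C_\gamma}\,K\Psi(L)$. So assume $\epsilon\le1$ and $L>4C_\gamma K\ell$.

Call a completed batch of an arm $a\ge2$ \emph{early} if that arm has at most $n_0$ pulls when the batch ends. This is determined when the batch is requested. Define a law $\mathbb Q$ on transcripts by running the server as follows. The output of an early batch is drawn from
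\[
\min\{P_{1/2-\Delta},\,P_{1/2+\Delta}\}\,\big/\,\ov(P_{1/2-\Delta},P_{1/2+\Delta}),
\]
and every other output is drawn as on $I_1$.

The early batches of each arm have total size at most $n_0$. By Lemma~\ref{lem:overlap} and superadditivity, the product of the overlaps of all early batches along any transcript is at least $e^{-\Gamma}$, where
\[
\Gamma=C_\gamma K(t+t^2/\ell),\qquad t=2\epsilon n_0\Delta .
\]
Condition on the server's coins and compare transcript probabilities factor by factor. This gives $\mathbb Q\le e^\Gamma\PP_1$ everywhere. On $E_a$ with $a\ge2$, every completed batch of arm $a$ is early, so there we also have $\mathbb Q\le e^\Gamma\PP_a$. The events $E_1,\dots,E_K$ cover all transcripts. By~\eqref{eq:reliable},
\[
1\le\sum\nolimits_{a=1}^K\mathbb Q[E_a]\le Ke^{\Gamma-L}.
\]
Since $L>4K$, we get $\Gamma\ge L/2$, that is, $t+t^2/\ell\ge L/(2C_\gamma K)>2\ell$. This forces $t>\ell$, and then $t^2\ge\ell L/(4C_\gamma K)$. Hence
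\[
R\ge\frac{Kn_0\Delta}4=\frac{Kt}{8\epsilon}\ge\frac{\sqrt{KL\ell}}{16\sqrt{C_\gamma}\,\epsilon}.\qedhere
\]
\end{proof}

\subsection{Smoothing a Test}
An observer of a partial sum can simulate the missing users. The next lemma uses them to turn a test on the full sum into a statistic that each single message changes very little. Let $\chi(y)=e^{|y|}-1-|y|$, which is convex.

\begin{lemma}\label{lem:smooth}
Let $w,w_1,w_2,\dots$ be i.i.d.\ with law $\nu$ on $G$. Let $r\in\mathbb N$, $0<\Lambda\le r/2$ and $E\subseteq G$, and put $p(y)=\PP[y+w_1+\dots+w_r\in E]$. There are $V,V_0:G\to[-\Lambda,0]$ such that, for all $y\in G$,
\begin{enumerate}
\item[(a)] $e^{V(y)}\le p(y)+2e^{-\Lambda}$ and $e^{-V(y)}\le1+e^\Lambda(1-p(y))$;
\item[(b)] $\E\,\chi\big(V(y+w)-V_0(y)\big)\le16\Lambda/r$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{state} is a pair $\xi=(y,i)\in G\times\mathbb Z$, where $i$ counts the missing messages. Put $\xi+w=(y+w,i-1)$. Let $\varphi$ equal $1$ on $E$ and $e^{-\Lambda}$ elsewhere. Define $\phi(y,i)=\E\varphi(y+w_1+\dots+w_i)$ for $i\ge0$, and $\phi(y,i)=1$ for $i<0$.

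Let $\Sigma$ stand for adding $w_1,\dots,w_N$ to a state, where $N$ is an independent Poisson variable of mean $r/8$. Write $\sT F(\xi)=\E F(\xi+\Sigma)$, and set
\[
f=\sT\phi,\qquad g=\sT(1/f),\qquad V(y)=-\log g(y,r),\qquad V_0(y)=-\log g(y,r+1).
\]
Here $\phi$ and $f$ take values in $[e^{-\Lambda},1]$, and $g$ in $[1,e^\Lambda]$.

(a) Jensen's inequality gives $1/g\le\sT^2\phi$ and $g\le\sT^2(1/\phi)$. For $i\ge0$ it also gives $1/\phi(y,i)\le\E[1/\varphi(y+w_1+\dots+w_i)]$. The operator $\sT^2$ adds a Poisson number of messages, of mean $r/4$. This number exceeds $r$ with probability at most $4^{-r}e^{3r/4}\le e^{-\Lambda}$, and then $\phi=1$. Otherwise $\phi$ completes the number of added messages to exactly $r$. Both bounds follow.

(b) Let $\psi(x)=x\log x-x+1\ge0$. We claim that any positive $F$ with $\sup F\le e^\Lambda\inf F$ satisfies
\begin{equation}\label{eq:ent}
\E_w\,\psi\Big(\frac{\sT F(\xi+w)}{\sT F(\xi)}\Big)\le\frac{8\Lambda}r\qquad\text{for all }\xi .
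\end{equation}
Let $\varrho(w)$ be the ratio inside $\psi$, and let $B=\sum_{i\le N}\log\varrho(w_i)$. Let $\widetilde\E$ be expectation under the density $F(\xi+\Sigma)/\sT F(\xi)$, which is at most $e^\Lambda$. Commutativity and the identity $k\,\PP[N=k]=\frac r8\PP[N=k-1]$ give $\widetilde\E B=\frac r8\E[\varrho\log\varrho]$. On the other hand,
\[
\widetilde\E B\le\log\widetilde\E e^B\le\Lambda+\log\E e^B=\Lambda+\tfrac r8\,\E[\varrho-1].
\]
This proves~\eqref{eq:ent}.

Now take $\xi=(y,r+1)$ and $D(w)=V(y+w)-V_0(y)$, so that $e^{-D(w)}=g(\xi+w)/g(\xi)$. Applying~\eqref{eq:ent} to $F=1/f$ gives $\E\psi(e^{-D})\le8\Lambda/r$.

For the other direction, let $\widehat\E$ average over $\Sigma$ with density $1/(f(\xi+\Sigma)g(\xi))$, which does not depend on $w$. Let $\varrho_\Sigma(w)=f(\xi+\Sigma+w)/f(\xi+\Sigma)$. Then $e^{-D(w)}=\widehat\E[1/\varrho_\Sigma(w)]$, so $e^{D(w)}\le\widehat\E\varrho_\Sigma(w)$. The function $\psi_+(x)=\psi(\max\{x,1\})$ is convex and nondecreasing. Applying~\eqref{eq:ent} to $F=\phi$ at the state $\xi+\Sigma$ therefore gives
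\[
\E_w\psi_+(e^{D})\le\widehat\E\,\E_w\psi(\varrho_\Sigma(w))\le8\Lambda/r .
\]
Finally, comparing power series shows $\chi(D)\le\psi(e^{|D|})$, and $\psi(e^{|D|})\le\psi_+(e^D)+\psi(e^{-D})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:overlap}}
\begin{proof}
Let $\epsilon=h(\ell)$, $d=\lfloor\ell/\epsilon\rfloor\ge\ell/(2\epsilon)$ and $r=\lfloor\gamma n\rfloor$.

\textbf{Step 1: nearby inputs.} Let $P,Q$ be the output laws of an $h$-DP mechanism on inputs at Hamming distance $k\le d$. Iterating~\eqref{eq:dp} gives $Q(E)\ge e^{-k\epsilon}P(E)-e^{-\ell}(1-e^{-k\epsilon})$. Since $e^{-\ell}\le e^{-k\epsilon}$,
\begin{equation}\label{eq:near}
\ov(P,Q)\ge e^{-k\epsilon}-e^{-\ell}(1-e^{-k\epsilon})\ge e^{-2k\epsilon}\ge e^{-2\ell}.
\end{equation}

\textbf{Step 2: distant inputs.} For $x\in\{0,1\}^{n-r}$, let $Y_x$ be the sum of the corresponding messages. Let $\nu$ be the law of $\cR(\Ber(1/2))$, and let $Q_x$ be the law of $Y_x$ plus $r$ independent messages from $\nu$. Let $q\ge1$ be an integer and $\Lambda=12288\,q^2\ell/\gamma$. We claim:
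\begin{equation}\label{eq:far}
\text{if $\Lambda\le r/2$ and $x,x'$ are at distance at most $qd$, then }\ov(Q_x,Q_{x'})\ge e^{-\Lambda}.
\end{equation}
Suppose not. Choose $E$ with $Q_x(E)\le e^{-\Lambda}$ and $Q_{x'}(E^c)\le e^{-\Lambda}$, and apply Lemma~\ref{lem:smooth}. By part (a) and Jensen's inequality, $\E V(Y_x)\le\log3-\Lambda$ and $\E V(Y_{x'})\ge-\log2$. These means differ by at least $\Lambda/2$.

We next show that $V(Y)$ is concentrated, where $Y=y_1+\dots+y_{n-r}$ is the sum of the messages on any fixed binary input. Let $Y_{-i}$ omit $y_i$, and put
\[
A_i=\E[V(Y)-V_0(Y_{-i})\mid y_1,\dots,y_i].
\]
The Doob martingale of $V(Y)$ has increments $A_i-\E[A_i\mid y_{<i}]$. The message $y_i$ is independent of the others, and its law is at most $2\nu$. So part (b) and convexity give $\E[\chi(A_i)\mid y_{<i}]\le32\Lambda/r$. For $|\theta|\le1$ we have $e^{\theta A}\le1+\theta A+\theta^2\chi(A)$. Since $r\ge1$ implies $n/r\le2/\gamma$, it follows that
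\begin{equation}\label{eq:conc}
\log\E e^{\theta(V(Y)-\E V(Y))}\le64\,\theta^2\Lambda/\gamma\qquad(|\theta|\le1).
\end{equation}

Join $x$ to $x'$ by $q$ steps of distance at most $d$. Across some step, the mean of $V$ changes by at least $\Lambda/(2q)$. Test between the two ends of this step by comparing $V$ with the midpoint of its two means. By~\eqref{eq:conc} with $|\theta|=\gamma/(512q)$, each error probability is at most $\exp(-\gamma\Lambda/(4096q^2))=e^{-3\ell}$. The two partial sums therefore have overlap at most $2e^{-3\ell}<e^{-2\ell}$. By robustness the partial sum is $h$-DP, so this contradicts~\eqref{eq:near} and proves~\eqref{eq:far}.

\textbf{Step 3: Bernoulli inputs.} Couple the two reward vectors as $\mathbf 1\{\omega_i\le\mu\}$ and $\mathbf 1\{\omega_i\le\mu'\}$, with independent $\omega_i$ uniform on $[0,1]$. Their distance $k$ has mean $\bar k=n(\mu'-\mu)=t/\epsilon$.

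\emph{Case 1: $\bar k\le d/4$.} Here $\PP[k>d]\le\bar k/(d+1)\le\min\{1/4,t\}$, so $\PP[k\le d]\ge e^{-2t}$. Also $\E[k\mid k\le d]\le\bar k$. Concavity of the overlap, \eqref{eq:near} for the full sum, and Jensen's inequality give
\[
\ov(P_\mu,P_{\mu'})\ge\PP[k\le d]\,e^{-2\epsilon\bar k}\ge e^{-4t}.
\]

\emph{Case 2: $\bar k>d/4$.} Take $q=\lceil4\bar k/d\rceil\le8\bar k/d\le16t/\ell$, so that $\Lambda=O(t^2/(\gamma\ell))$. If $\Lambda>r/2$, then $n\le3\Lambda/\gamma$, and the overlap is at least $\PP[k=0]\ge2^{-n}\ge e^{-3\Lambda/\gamma}$.

If $\Lambda\le r/2$, call user $i$ \emph{neutral} when $\omega_i\notin(\frac14,\frac34]$. Given that she is neutral, her two rewards are the same fair bit. With probability at least $\frac12-\frac14$, there are at least $n/2\ge r$ neutral users and $k\le4\bar k\le qd$. On this event, condition on the set of neutral users and on all $\omega_i$ except those of the first $r$ neutral users. The conditional output laws have the form $Q_x,Q_{x'}$. By~\eqref{eq:far} and concavity, the overlap is at least $e^{-\Lambda}/4\ge e^{-3\Lambda/\gamma}$.

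The lemma follows, with $C_\gamma=O(\gamma^{-2})$.
\end{proof}

\section{Appendix for RDP in Section~\ref{sec:rdp}}\label{app:rdp}
\begin{proof}[Proof of Corollary~\ref{cor:rdp}]
For a small absolute constant $c\le1/12$, define two curves:
\[
h^-(\ell)=c\big(\epsilon\sqrt\ell+\min\{\epsilon\ell^2,\ell/\alpha\}\big);\qquad h^+(1)=2\epsilon,\quad h^+(\ell)=2\big(\epsilon\sqrt\ell+\ell/\alpha\big)\ \ (\ell>1).
\]
Both have $\sigma(L)=\Theta(1/\epsilon)$ and $\Psi(1)=\Theta(1/\epsilon)$. Moreover,
\[
\int_0^L\frac{d\ell}{\epsilon\sqrt\ell+\ell/\alpha}=2\alpha\log\Big(1+\frac{\sqrt L}{\alpha\epsilon}\Big),\qquad \frac c{h^-(\ell)}\le\frac1{\epsilon\ell^2}+\frac1{\epsilon\sqrt\ell+\ell/\alpha}.
\]
The interval $[0,1]$ contributes at most $2/\epsilon$ to the integral, and $h^-\le h^+$. So both curves have $\Psi(L)$ of the stated order. It remains to show that RDP lies between them. The lower bounds then follow from $h^+$, and the upper bounds from $h^-$.

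\underline{RDP implies $h^+$-DP}: For $1<\beta\le\alpha$, H\"older's inequality and the weighted AM--GM inequality give
\[
P(E)\le e^{\beta\epsilon^2/2}\,Q(E)^{1-1/\beta}\le e^{\beta\epsilon^2/2+\ell/\beta}\big(Q(E)+e^{-\ell}/\beta\big).
\]
Hence~\eqref{eq:dp} holds with exponent $\beta\epsilon^2/2+(\ell+1)/\beta$. For $\ell>1$, take $\beta=\min\{\alpha,2\sqrt\ell/\epsilon\}$. For $\ell=1$, Pinsker's inequality gives $|P(E)-Q(E)|\le\epsilon/2$, so the exponent is at most $\log(1+e\epsilon/2)\le2\epsilon$.

\underline{$h^-$-DP implies RDP}: Let $y=\log(dP/dQ)$ and $h_\ell=h^-(\ell)\le\ell/2$. Applying~\eqref{eq:dp} to $E=\{y>2h_\ell\}$, for which $Q(E)\le e^{-2h_\ell}P(E)$, gives $P(E)\le e^{h_\ell-\ell}\le e^{-\ell/2}$. The same holds with $P$ and $Q$ exchanged. So the two laws are mutually absolutely continuous, and $Q(|y|>2h_\ell)\le2e^{-\ell/2}$.

Fix $1<\beta\le\alpha$ and let $A=\beta(\beta-1)\epsilon^2/2$. Since $\beta^j-\beta\le(j-1)(\beta-1)\beta^{j-1}$, comparing power series gives
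\[
e^{\beta y}\le1+\beta(e^y-1)+\tfrac12\beta(\beta-1)\,y^2e^{\beta|y|}.
\]
We have $h_\ell\le2c\epsilon\ell^2$, $\;2\beta h_\ell\le c\beta^2\epsilon^2+3c\ell$, and $\beta^2\epsilon^2\le4A+1$. Splitting by the least integer $\ell$ with $|y|\le2h_\ell$,
\[
\E_Q\big[y^2e^{\beta|y|}\big]\le\sum_{\ell\ge1}2e^{-(\ell-1)/2}\,(4c\epsilon\ell^2)^2\,e^{c(4A+1)+3c\ell}\le\epsilon^2e^{A/2}
\]
for a small enough absolute $c$. As $\E_Qe^y=1$, we conclude that $\E_Qe^{\beta y}\le1+Ae^{A/2}\le e^A$. This is the required bound at order $\beta$.
\end{proof}

\end{document}
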